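# Context-Dependent Kernels at Large Context Weights: Convergence and Global Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The context-dependent kernel (CDK) of Sahbi, Audibert and Keriven minimizes a nonconvex energy over similarity matrices on $n$ interest points. Let $\zeta$ be the normalized context weight and $Z\in[n,n^2]$ the mass of the context-free kernel. Their main result is that a fixed-point iteration converges to the minimizer when $\zeta e^\zeta<1$ and $Z\ge2$. We extend both halves of this statement.

First, the same iteration converges geometrically whenever $\zeta\le Z/e$, and it can fail to converge with $\zeta\le Z/e+6$. Its limit is the unique minimizer among kernels with entries at most $1/\zeta$, but need not be a global minimizer.

Second, a randomly seeded variant approximates the global minimum within any fixed additive error, in units of the entropy weight, in polynomial time whenever $\zeta=O(\log^2n)$. This range extends well beyond that of uniqueness. Under randomized Gap-ETH, it is optimal among all polynomial-time algorithms for general adjacency matrices. If the context-free kernel is positive definite, the best positive definite kernel can be approximated in the same sense for $\zeta=O(\log^2n/\log\log n)$.

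**Index Terms**—Kernel Design, Context-Dependent Kernels, Fixed-Point Iteration, Nonconvex Optimization, Matrix-Tree Theorem.

## 1 INTRODUCTION

Local kernels compare two images by adding up similarities between their interest points. A similarity based on features alone cannot distinguish repeated structures. Context-dependent kernels [1], [2] therefore also reward pairs of points whose neighbors match. They are defined by an energy with a fidelity, an entropy and a context term. The last term makes the energy nonconvex, and its strength is measured by a number $\zeta$, recalled in Section 2.1.

Two families of results bear on this energy. The first relies on contraction. Proposition 1 of [1] proves uniqueness of the minimizer, and convergence to it at rate $\zeta e^\zeta$, when $\zeta e^\zeta<1$ and $Z\ge2$. Later context-aware kernels also bound the context weight to ensure convergence [3]. The iteration of [1] is a softmax feedback system. For such systems, Wang [4] uses the exact Lipschitz constant of softmax (see [5]) to obtain the sharp dimension-free spectral threshold. In terms of $\zeta$, it reads $\zeta<2$.

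The second family gives up uniqueness and approximates the optimum. Bomze and de Klerk [6] minimize quadratic forms on the simplex by grid search, with an error proportional to the range of the form. Here that range can be of order $\zeta$, so their guarantee gives a fixed additive error in polynomial time only for bounded $\zeta$. Jain, Koehler and Risteski [7] approximate mean-field free energies over product measures in subexponential time, with a matching bound under the gap exponential time hypothesis (Gap-ETH). Their feasible set and error scale differ from ours.

### 1.1 Motivation

Under the hypothesis of [1], context changes each entry of the kernel by a factor between $e^{-2/n}$ and $e^{2/n}$ (Proposition 1 below). On a large database, one therefore needs much larger weights.

Two obstacles then appear. The iteration may oscillate. Also, once $\zeta$ is of order $\log n$, the energy may have several minimizers, each concentrated on a few pairs, as in the Curie–Weiss–Potts model [8]. No argument based on uniqueness can pass this second obstacle.

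### 1.2 Contribution

We treat convergence and global minimization separately, and locate the limit of each.

- The iteration of [1] converges for $\zeta\le Z/e$ (Proposition 1). This statement contains the result of [1]. The bound is sharp up to an additive constant, even for the planar contexts of [1] (Proposition 4).
- For $Z\ge150$ and $\zeta\le\sqrt Z/4$, a seeded iteration finds, with probability at least $0.9$, a kernel whose energy is within $\epsilon\beta$ of the global minimum. Here $\beta$ is the entropy weight, and the cost is $n^{O(1)}(2/\epsilon)^{O(1+\zeta/\log n)}$ operations (Proposition 2). This is our main result. For fixed $\epsilon$, it is polynomial when $\zeta=O(\log^2n)$.
- Under randomized Gap-ETH, and for general adjacency matrices, no polynomial-time algorithm achieves a fixed additive error on a range of larger order (Proposition 5).
- If the context-free kernel is positive definite, the minimum over positive definite kernels can be approximated too, with a loss of $\log\log n$ in the range (Proposition 3).

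The key step is Lemma 3. At a local minimizer, the second-order condition gives a spectral gap to a Laplacian built on the large entries. By the matrix-tree theorem, the set of these entries then carries so many spanning trees that a random tree is likely to find it.

Section 2 recalls the model and proves the positive results. Section 3 constructs the instances that limit them. Section 4 discusses their scope, and Section 5 concludes.

## 2 CONTEXT IN KERNEL DESIGN

### 2.1 Context and Energy

Let $\mathcal X$ be a set of $n\ge2$ interest points. The dissimilarity matrix $\mathbf D$ is symmetric and nonnegative, with zero diagonal. The context is a finite family of nonnegative $n\times n$ matrices $\mathbf P_c$.

In the *planar contexts* of [1], a disk around each point $x$ is cut into 8 bands of equal width and 8 sectors. The sectors are equal ranges of the angle, in $[0,\pi]$, to the orientation of $x$. Then $(\mathbf P_c)_{x,y}=1$ when another point $y$ of the same image lies in cell $c$, and $(\mathbf P_c)_{x,y}=0$ otherwise.

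Norms, $\exp$ and $\log$ are entrywise. A prime denotes transposition, and $\mathbf u$ is the matrix of ones. For $\alpha\ge0$ and $\beta>0$, the problem of [1] is

$$\min_{K\in\Delta}\;F(K)=\operatorname{Tr}(K\mathbf D')+\beta\operatorname{Tr}(K\log K')-\alpha\sum_c\operatorname{Tr}(K\mathbf P_cK'\mathbf P_c'),\tag{1}$$

where $\Delta=\{K\ge0:\|K\|_1=1\}$. Put

$$W=\exp(-\mathbf D/\beta),\qquad Z=\|W\|_1,\qquad \zeta=\frac\alpha\beta\sum_c\|\mathbf P_c\mathbf u\mathbf P_c'+\mathbf P_c'\mathbf u\mathbf P_c\|_\infty .$$

Then $n\le Z\le n^2$. We leave aside the trivial case $\zeta=0$.

We view kernels as vectors indexed by $I=\mathcal X^2$, and write $N=|I|$. The operator

$$AK=\frac\alpha\beta\sum_c(\mathbf P_cK\mathbf P_c'+\mathbf P_c'K\mathbf P_c)$$

is a symmetric nonnegative $N\times N$ matrix with row sums at most $\zeta$. Its operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are therefore at most $\zeta$. Minimizing $F$ amounts to maximizing

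$$\Phi(K)=-F(K)/\beta=\tfrac12\langle K,AK\rangle-R(K),\qquad R(K)=\sum_iK_i\log(K_i/W_i).$$

The CDK iteration is $K^{(0)}=W/Z$, $K^{(t+1)}=\psi(K^{(t)})$, where

$$\psi(K)_i=W_ie^{(AK)_i}/Z_K,\qquad Z_K=\sum_jW_je^{(AK)_j}.$$

For $K\ge0$ we have $Z_K\ge Z$.

### 2.2 Stationary Kernels

Let $\mathcal C\subset\Delta$ be nonempty, compact and convex. Let $\psi_{\mathcal C}(K)$ be the unique maximizer over $\mathcal C$ of $V\mapsto\langle AK,V\rangle-R(V)$, so that $\psi_\Delta=\psi$. This is the usual linearization step, as in [9]. We write KL for the Kullback–Leibler divergence.

**Lemma 1.**

(a) A local maximizer of $\Phi$ on $\mathcal C$ is a fixed point of $\psi_{\mathcal C}$.

(b) If $K=\psi(K)$ and $V\in\Delta$, then
$$\Phi(K)-\Phi(V)=\mathrm{KL}(V\|K)-\tfrac12\langle V-K,A(V-K)\rangle .\tag{2}$$

(c) If $K$ is a local maximizer on $\Delta$ and $\sum_iv_i=0$, then $\langle v,Av\rangle\le\sum_iv_i^2/K_i$.

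*Proof.* For (a), let $K$ be a local maximizer, $V\in\mathcal C$, and $\theta>0$ small. By convexity of $R$,
$$0\ge\Phi(K+\theta(V-K))-\Phi(K)\ge\theta\big[\langle AK,V-K\rangle-R(V)+R(K)\big]-O(\theta^2).$$
So the bracket is nonpositive. For (b), substitute $\log W=\log K-AK+\log Z_K$ into $R(K)$ and $R(V)$. In (c), the entries of $K=\psi(K)$ are positive, and the inequality is the second-order condition. ∎

### 2.3 Convergence

**Proposition 1.** Suppose $\zeta\le Z/e$, and let $s\in(0,1]$ solve $se^{-s}=\zeta/Z$, so that $s\le e\zeta/Z$. The CDK iteration converges to a fixed point $\tilde K$, with the following properties.

1. For some $L<s$, $\|K^{(t)}-\tilde K\|_2\le L^t\|K^{(0)}-\tilde K\|_2$. The same inequality holds in the $\ell_1$ norm with $\zeta/2$ in place of $L$.
2. $\|\log\tilde K-\log K^{(0)}\|_\infty\le s$.
3. $\tilde K$ is the unique minimizer of $F$ on $\{K\in\Delta:\|K\|_\infty\le1/\zeta\}$.
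4. If also $\zeta e^\zeta\le Z$, then $\tilde K$ is the unique solution of (1).

The hypotheses of [1] give $\zeta<0.57<2/e\le Z/e$ and $\zeta e^\zeta\le Z$. Items 1 and 4 thus recover its conclusion. The invariant box below is the classical barrier argument for the Gelfand problem [10]. The factor $\zeta/2$ is the standard softmax estimate [4], [5].

*Proof.* Let $\mathcal B=\{K\in\Delta:\|K\|_\infty\le s/\zeta\}$. Since $s/\zeta=e^s/Z$, it contains $K^{(0)}$. For $K\in\mathcal B$ we have $0\le AK\le s$, hence $\psi(K)_i<e^s/Z$. The inequality is strict because either $AK=0$ or $Z_K>Z$. So $\psi(\mathcal B)\subset\mathcal B$, and by compactness
$$L:=\zeta\max_{K\in\mathcal B}\|\psi(K)\|_\infty<s\le1 .$$

The Jacobian of $\psi$ at $K$ is $(\operatorname{diag}p-pp')A$, with $p=\psi(K)$. As $0\preceq\operatorname{diag}p-pp'\preceq\operatorname{diag}p$, its spectral norm on $\mathcal B$ is at most $L$. Banach's theorem gives $\tilde K$ and the $\ell_2$ bound. If $\sum_id_i=0$, then
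$$\|(\operatorname{diag}p-pp')Ad\|_1=\sum_ip_i\,|(Ad)_i-\langle p,Ad\rangle|\le\|Ad\|_\infty\le\zeta\|d\|_\infty\le\tfrac\zeta2\|d\|_1,$$
which gives the $\ell_1$ bound. Item 2 follows from $0\le A\tilde K\le s$.

For item 3, let $V\in\Delta$ with $\|V\|_\infty\le1/\zeta$ and $d=V-\tilde K\neq0$. Since $\|\tilde K\|_\infty<1/\zeta$, Taylor's formula gives
$$\mathrm{KL}(V\|\tilde K)=\sum_id_i^2\int_0^1\frac{(1-\theta)\,d\theta}{\tilde K_i+\theta d_i}>\frac\zeta2\|d\|_2^2\ge\frac12\langle d,Ad\rangle .$$
We conclude by (2). For item 4, every solution of (1) is a fixed point. Its entries are thus at most $e^\zeta/Z\le1/\zeta$, and item 3 applies. ∎

### 2.4 Global Solution

Assume in this subsection that $Z\ge150$ and $\zeta\le\sqrt Z/4$. Fix $0<\epsilon\le1$ and set
$$\tau=Z^{-1/2},\quad\Lambda=\tfrac12\log Z,\quad k=\lceil\zeta/\Lambda\rceil,\quad M=\lceil(64k+\Lambda)/\epsilon\rceil,\quad J=\lceil16\sqrt Z/\epsilon\rceil .$$
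Then $\tau\zeta\le1/4$, $\Lambda\ge5/2$ and $k\le\sqrt Z$.

For $S\subset I$ with $|S|\le k$, and $y\in\mathbb R_+^S$ with $\|y\|_1\le1$, define the *slice*
$$\mathcal C(S,y)=\{V\in\Delta:\ V_S=y,\ V_i\le\tau\text{ for }i\notin S\}.$$
It is nonempty, since $(N-k)\tau\ge(Z-\sqrt Z)\tau\ge1$. By the Lagrange conditions, its map $\psi_{\mathcal C}$ equals $y$ on $S$, and
$$\psi_{\mathcal C}(K)_i=\min\{\tau,\ \lambda W_ie^{(AK)_i}\}\qquad(i\notin S).\tag{3}$$
Here $\lambda\ge0$ makes the total mass equal to one, and is found by sorting. So $\psi_{\mathcal C}$ is the CDK update with a few entries pinned and the others capped.

One **run** of the seeded iteration proceeds as follows.

1. Draw $r$ uniformly in $\{0,\dots,k\}$. If $r=0$, take $S=\emptyset$ and go to step 4.
2. Draw a uniform rooted plane tree with $r$ nodes. Label its root uniformly in $I$. Give each child of a node labeled $i$ the label $j$ with probability $A_{ij}/\zeta$, independently, and abort with the remaining probability. Let $S$ be the set of labels.
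3. Draw $q$ uniformly in $\{q\in\mathbb N^S:\|q\|_1\le2M\}$, aborting if $q=0$. Draw $\mu$ uniformly in $\{1/J,2/J,\dots,1\}$. Put $y=\mu q/\|q\|_1$.
4. With $\mathcal C=\mathcal C(S,y)$, iterate $V^{(t+1)}=\psi_{\mathcal C}(V^{(t)})$ from any $V^{(0)}\in\mathcal C$.

We take $A$ as given and count arithmetic operations, including $\exp$ and $\log$.

**Proposition 2.** Let $Z\ge150$, $\zeta\le\sqrt Z/4$ and $0<\epsilon\le1$. There is an absolute constant $C$ for which the following holds.

1. Every run that does not abort converges to the unique minimizer $\hat K$ of $F$ on its slice, with $\|V^{(t)}-\hat K\|_1\le2^{1-t}$.
2. Let $K$ be any local minimizer of (1). With probability at least $N^{-2}(\epsilon/C)^{k+1}$, a run reaches, in $O(\log((2+\zeta)/\epsilon))$ iterations, a kernel $V$ with
$$\|V-K\|_1\le\epsilon\qquad\text{and}\qquad F(V)\le F(K)+\epsilon\beta .$$
3. With probability at least $0.9$, the best of $\lceil3N^2(C/\epsilon)^{k+1}\rceil$ independent runs has energy at most $\min_\Delta F+\epsilon\beta$. The total cost is $n^{O(1)}(2/\epsilon)^{O(1+\zeta/\log n)}$.

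Since $Z\ge n$, the hypotheses hold for all large $n$ when $\zeta=O(\log^2n)$. For fixed $\epsilon$, the cost is then polynomial in $n$. When $\zeta=O(\log n)$, it is polynomial in both $n$ and $1/\epsilon$.

The proof uses only that $0<W_i\le1$, that $Z=\sum_iW_i$, and that $A$ is symmetric and nonnegative with row sums at most $\zeta$. Items 1 and 2 therefore hold on any finite index set $I$. We will use this in Section 2.5.

*Proof.* We show that each run contracts, that step 2 finds the large entries of $K$, and that step 3 finds their values.

**Lemma 2.** For slices $\mathcal C=\mathcal C(S,y)$ and $\bar{\mathcal C}=\mathcal C(S,\bar y)$, and $V,\bar V\in\Delta$,
$$\|\psi_{\mathcal C}(V)-\psi_{\bar{\mathcal C}}(\bar V)\|_1\le\tfrac12\|V-\bar V\|_1+2\|y-\bar y\|_1 .$$

*Proof of Lemma 2.* Let $U$ and $\bar U$ be the two images restricted to $I\setminus S$, with multipliers $\lambda$ and $\bar\lambda$. Put $U^\circ_i=\min\{\tau,\lambda W_ie^{(A\bar V)_i}\}$. For $c\ge0$, the function $t\mapsto\min\{\tau,ce^t\}$ is $\tau$-Lipschitz. Hence
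$$\|U-U^\circ\|_1\le\tau\zeta\|V-\bar V\|_1\le\tfrac14\|V-\bar V\|_1 .$$
The nonzero entries of $\bar U-U^\circ$ all have the sign of $\bar\lambda-\lambda$. So
$$\|\bar U-U^\circ\|_1=\Big|\sum_i\bar U_i-\sum_iU_i^\circ\Big|\le\|y-\bar y\|_1+\|U-U^\circ\|_1 .$$
Add these two bounds and the contribution $\|y-\bar y\|_1$ of $S$. ∎

Thus $\psi_{\mathcal C}$ is a $\frac12$-contraction of $\mathcal C$. By Lemma 1(a), every maximizer of $\Phi$ on $\mathcal C$ is its unique fixed point $\hat K$. This proves item 1.

Next, $\Phi(U)-\frac12\langle U-V^{(t)},A(U-V^{(t)})\rangle$ is, up to a constant, the function of $U$ that $V^{(t+1)}$ maximizes on $\mathcal C$. Therefore
$$\Phi(\hat K)-\Phi(V^{(t+1)})\le\tfrac\zeta2\big(\|\hat K-V^{(t)}\|_1^2+\|V^{(t+1)}-V^{(t)}\|_1^2\big)\le4\zeta\,4^{-t}.\tag{4}$$

Now fix a local minimizer $K$, and let $H=\{i:K_i>\tau\}$. By Lemma 1(a), $K_i\le e^{(AK)_i}/Z$, so
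$$(AK)_i>\Lambda\qquad(i\in H).\tag{5}$$
Since $\sum_i(AK)_i\le\zeta$, we get $|H|\le k$. If $H$ is empty, the choice $r=0$ gives $\hat K=K$, and item 2 follows from item 1 and (4). Assume from now on that $H\neq\emptyset$.

**Lemma 3.** Given $r=|H|$, step 2 produces $S=H$ with probability at least $e^{-8k}/N$.

*Proof of Lemma 3.* Let $X=\operatorname{diag}(K_H)$, let $A_H$ be the principal submatrix of $A$ on $H$, and put $g_i=\sum_{j\in H}A_{ij}K_j$. By (5), $g_i\ge\Lambda-\tau\zeta\ge\Lambda-\frac14$ for $i\in H$. The matrix
$$\mathcal L=\operatorname{diag}(g)-A_HX$$
is the Laplacian of the directed graph on $H$ whose arc $i\to j$ has weight $A_{ij}K_j$. It is similar to the symmetric matrix $\operatorname{diag}(g)-X^{1/2}A_HX^{1/2}$, which annihilates $\sqrt{K_H}$.

If $z\perp\sqrt{K_H}$, then $v=X^{1/2}z$, extended by zero, has sum zero. Lemma 1(c) gives $z'X^{1/2}A_HX^{1/2}z\le\|z\|_2^2$. So the other $r-1$ eigenvalues of $\mathcal L$ are at least $\Lambda-\frac54\ge\Lambda/2$.

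For a rooted tree $T$ with vertex set $H$, let $w(T)$ be the product of the $A_{ij}$ over its edges. Let $c_j(T)$ be the number of children of $j$. The directed matrix-tree theorem [11] states that the minor of $\mathcal L$ obtained by deleting row and column $i$ is the total weight of the spanning trees oriented toward $i$. The sum of these minors is the product of the $r-1$ nonzero eigenvalues. Hence
$$\sum_Tw(T)\prod_{j\in H}K_j^{c_j(T)}\ge(\Lambda/2)^{r-1}.$$
Since $\sum_jc_j=r-1$ and $\sum_{j\in H}K_j\le1$, the multinomial theorem gives $\prod_jK_j^{c_j}\le\prod_jc_j!/(r-1)!$. Therefore
$$\sum_Tw(T)\prod_jc_j(T)!\ \ge\ (r-1)!\,(\Lambda/2)^{r-1}.$$

Each $T$ has $\prod_jc_j(T)!$ plane orderings. There are at most $4^{r-1}$ unlabeled rooted plane trees with $r$ nodes, so step 2 draws each ordering of $T$ with probability at least $w(T)/(N(4\zeta)^{r-1})$. Consequently
$$\Pr(S=H\mid r)\ge\frac{(r-1)!}{N\,(8\zeta/\Lambda)^{r-1}}\ge\frac{e^{-8\zeta/\Lambda}}N,$$
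where we used $a^j/j!\le e^a$. ∎

**Lemma 4.** When $S=H$, some outcome $y$ of step 3 satisfies
$$\|y-K_H\|_1\le\epsilon/8\qquad\text{and}\qquad\max_{\mathcal C(H,y)}\Phi\ge\Phi(K)-\epsilon/4 .$$

*Proof of Lemma 4.* Let $m=\sum_{i\in H}K_i$, so $\tau<m<1$, and let $p=K_H/m$. We use randomized rounding [12]. Round each $Mp_i$ to an adjacent integer $q_i$, independently and without bias. Put
$$z=q-Mp,\qquad\sigma=\sum_iz_i,\qquad v=z-\sigma p,\qquad\bar q=q/\|q\|_1 .$$
Then $|z_i|\le1$ and $\mathbb Ez_i^2\le\min\{\frac14,Mp_i\}$. Also $M/2\le\|q\|_1\le2M$ and $\bar q-p=v/\|q\|_1$. Every outcome therefore satisfies
$$\|\bar q-p\|_1\le4k/M\le\epsilon/16 .$$

We have $\mathbb E\sum_iv_i^2/p_i=\mathbb E\sum_iz_i^2/p_i-\mathbb E\sigma^2\le Mk$. By independence and the nonnegativity of $A$,
$$\mathbb E\langle v,Av\rangle=\sum_{i\in H}A_{ii}\,\mathbb Ez_i^2-2\sum_{i\in H}(Ap)_i\,\mathbb Ez_i^2+\langle p,Ap\rangle\,\mathbb E\sigma^2\ge-\zeta/2 .$$
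So some outcome has $\sum_iv_i^2/p_i-\frac{m^2}2\langle v,Av\rangle\le Mk+\zeta/4$. Fix it, and put $d_0=m(\bar q-p)$. Divide by $\|q\|_1^2$ and bound KL by the $\chi^2$ divergence. This gives
$$\mathrm{KL}(\bar q\|p)-\tfrac12\langle d_0,Ad_0\rangle\le\frac{4k}M+\frac\zeta{M^2}\le\frac\epsilon{16}+\frac\epsilon{256},\tag{6}$$
where we used $M^2\ge256k\Lambda/\epsilon^2$ and $k\Lambda\ge\zeta$.

Take $\mu=\lceil Jm\rceil/J$ and $y=\mu\bar q$. Then $\|y-K_H\|_1\le\epsilon/16+1/J\le\epsilon/8$. Let $V$ equal $y$ on $H$ and $\frac{1-\mu}{1-m}K$ elsewhere. Since $\mu\ge m$, we have $V\in\mathcal C(H,y)$. The chain rule gives
$$\mathrm{KL}(V\|K)\le\mathrm{KL}(\bar q\|p)+\mu\log\frac\mu m\le\mathrm{KL}(\bar q\|p)+\frac1{J\tau}\le\mathrm{KL}(\bar q\|p)+\frac\epsilon{16}.$$
Finally, $d=V-K$ satisfies $\|d-d_0\|_1\le2/J$ and $\|d+d_0\|_1\le4$. So
$$\tfrac12\big|\langle d,Ad\rangle-\langle d_0,Ad_0\rangle\big|\le4\zeta/J\le\epsilon/16 .$$
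With (2) and (6), these bounds yield $\Phi(K)-\Phi(V)\le\epsilon/4$. ∎

Suppose that a run draws $S=H$ and the $y$ of Lemma 4. Then $\Phi(\hat K)\ge\Phi(K)-\epsilon/4$. The kernel $K$ lies in $\mathcal C(H,K_H)$ and is fixed by the map of that slice. Lemma 2 thus gives
$$\|\hat K-K\|_1\le4\|y-K_H\|_1\le\epsilon/2 .$$
By item 1 and (4), both inequalities of item 2 hold after $O(\log((2+\zeta)/\epsilon))$ iterations.

It remains to bound the probability of this draw. As $M\le(65k+\Lambda)/\epsilon$, the number of choices of $q$ is at most
$$\binom{2M+k}k\le\Big(\frac{3eM}k\Big)^k\le\Big(\frac{195e}\epsilon\Big)^k\Big(1+\frac\Lambda k\Big)^k\le\sqrt Z\,\Big(\frac{195e}\epsilon\Big)^k .$$
There are $J\le17\sqrt Z/\epsilon$ choices of $\mu$, and $k+1$ choices of $r$. Together with Lemma 3 and $Z\le N$, this gives probability at least $N^{-2}(\epsilon/C)^{k+1}$, proving item 2.

Item 3 follows by applying item 2 to a global minimizer, since $e^{-3}<0.1$ and $k\le1+2\zeta/\log n$. ∎

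### 2.5 Positive Definiteness

Assume that $W$ is positive definite. This holds when $\mathbf D$ is the Euclidean distance, or its square, between distinct features. As shown in the proof of [1, Proposition 2], the Schur product theorem then gives
$$K\text{ symmetric positive semidefinite}\ \Longrightarrow\ \psi(K)\text{ positive definite}.\tag{7}$$
In particular, the limit in Proposition 1 is positive semidefinite. Being a fixed point, it is positive definite.

The seeded iteration need not preserve this property, so we add a final step. Let $\Delta_+$ be the set of symmetric positive semidefinite elements of $\Delta$.

**Proposition 3.** Let $W$ be positive definite, $Z\ge300$, $\zeta\le\sqrt Z/6$ and $0<\epsilon\le1$. A randomized algorithm returns, with probability at least $0.9$, a positive definite $V\in\Delta$ with
$$F(V)\le\min_{\Delta_+}F+\epsilon\beta .$$
It uses $n^{O(1)}((2+\zeta)/\epsilon)^{O(1+\zeta/\log n)}$ operations and eigendecompositions. For fixed $\epsilon$, this is polynomial when $\zeta=O(\log^2n/\log\log n)$.

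*Proof.* Let $K$ minimize $F$ on $\Delta_+$. By (7), $\psi(K)\in\Delta_+$, so $\psi_{\Delta_+}(K)=\psi(K)$. Lemma 1(a) then gives $K=\psi(K)$. Hence $K$ is positive definite, and it is a local minimizer among all symmetric elements of $\Delta$.

Parametrize symmetric kernels by their masses on the orbits $o$ of transposition in $I$. This parametrization preserves $\ell_1$ distances. Up to the additive constant $\log2$, the function $\Phi$ keeps its form, with
$$\bar W_o=\frac12\sum_{i\in o}W_i\le1,\qquad\bar A_{o\tilde o}=\frac1{|o||\tilde o|}\sum_{i\in o,\,j\in\tilde o}A_{ij}.$$
The total weight is $Z/2\ge150$. The row sums of $\bar A$ are at most $\zeta\le\sqrt{Z/2}/4$.

Apply item 2 of Proposition 2 to this system, with accuracy $\eta=\epsilon/(2(1+\zeta)^2)$. A successful run gives a symmetric $Y$ with $\|Y-K\|_1\le\eta$. Let $Y_+$ be obtained by setting the negative eigenvalues of $Y$ to zero. Put $V=\psi(Y_+)$, which is positive definite by (7).

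Projection onto the positive semidefinite cone is nonexpansive, so $\|Y_+-K\|_2\le\eta$. Hence $\|A(Y_+-K)\|_\infty\le\zeta\eta$, and $\|\log V-\log K\|_\infty\le2\zeta\eta$. It follows that $\mathrm{KL}(V\|K)\le2\zeta\eta$, and Pinsker's inequality gives $\|V-K\|_1^2\le4\zeta\eta$. By (2),
$$\Phi(K)-\Phi(V)\le2\zeta\eta+2\zeta^2\eta\le\epsilon .$$
We repeat the run as in item 3 of Proposition 2, and keep the best $V$. ∎

## 3 WORST-CASE INSTANCES

### 3.1 Oscillation

**Proposition 4.** For every sufficiently large $n$, there is an instance with a planar context, distinct features and $\zeta\le Z/e+6$ on which the CDK iteration does not converge.

The failure is an alternation of period two, a familiar behavior of parallel updates [13]. We must show that it occurs from the prescribed start $K^{(0)}$, just above the threshold.

*Proof.* Place four points at the vertices of a rhombus with side 1 and angles $80^\circ$ and $100^\circ$, each oriented toward the center. Take disks of radius $1.2$, which is shorter than both diagonals. The other $n-4$ points have no neighbors.

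Let $\mathcal U$ and $\mathcal V$ be the two pairs of opposite vertices. The points of one pair see their neighbors at angle $40^\circ$, and those of the other at $50^\circ$. These angles lie in different sectors. The only nonzero adjacency matrices are thus $\mathbf 1_{\mathcal U}\mathbf 1_{\mathcal V}'$ and its transpose.

Take $\beta=1$, so $\zeta=8\alpha$, and put $g=\zeta/4$. Choose distinct real features, with the two features of $\mathcal U$ closer together than those of $\mathcal V$. Multiply all features by a small $\eta>0$, and let $\mathbf D$ be their distance matrix. Let $c_1>c_2>2$ be the masses of $W$ on $\mathcal U^2$ and $\mathcal V^2$. As $\eta\to0$, we have $c_1,c_2\to4$, $Z\to n^2$ and $\delta:=\log(c_1/c_2)\to0$.

The masses $a_t,b_t$ of $K^{(t)}$ on $\mathcal U^2,\mathcal V^2$ satisfy
$$(a_{t+1},b_{t+1})=\frac{(c_1e^{gb_t},\ c_2e^{ga_t})}{Z-c_1-c_2+c_1e^{gb_t}+c_2e^{ga_t}}.$$
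So $r_t=\log(a_t/b_t)$ obeys
$$r_0=\delta,\qquad r_{t+1}=\delta-g(a_t+b_t)\tanh(r_t/2).\tag{8}$$
Throughout, $n$ is large, $\delta\le1$, and $\zeta$ lies in $\Omega=(n^2/e+5.5,\infty)$.

*A trapping region.* Suppose that at some time
$$a_t+b_t\ge\tfrac12\qquad\text{and}\qquad|r_t|\ge\delta.\tag{9}$$
Then $c_1e^{gb_t}+c_2e^{ga_t}\ge2e^{g/4}\ge Z$, so $a_{t+1}+b_{t+1}\ge\frac12$. Moreover $\frac g2\tanh(\delta/2)\ge2\delta$. By (8), $|r_{t+1}|\ge\delta$, and $r_{t+1}$ has the sign opposite to $r_t$. Thus (9) persists and $r_t$ does not converge. A limit of $K^{(t)}$ would be a fixed point with positive entries, so $K^{(t)}$ does not converge either. It remains to reach (9).

*The limit $\eta=0$.* Here $a_t=b_t$, and $s_t=ga_t$ satisfies
$$s_0=f(0),\qquad s_{t+1}=f(s_t),\qquad f(s)=\frac\zeta{8+(n^2-8)e^{-s}}.$$
We have $f(s)>s$ exactly when $\zeta>8s+(n^2-8)se^{-s}$. On $[0,3]$, the maximizer of the right side tends to 1 as $n\to\infty$. Its maximum is therefore $(n^2-8)/e+8+o(1)<n^2/e+5.5$. On $[3,\zeta/16]$, the right side is at most $\zeta/2+3e^{-3}n^2<\zeta$. Since $f$ is increasing, $s_t$ increases and eventually exceeds $\zeta/16$. From then on, $a_t+b_t=8s_t/\zeta>\frac12$.

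*The perturbation.* Fix $t$ and let $\eta\to0$. By (8), $r_t/\delta\to\rho_t$, where $\rho_0=1$ and $\rho_{t+1}=1-s_t\rho_t$. With $\pi_0=1$ and $\pi_t=s_0\cdots s_{t-1}$, this recursion gives
$$\rho_t=(-1)^t\pi_t\sum_{j=0}^t\frac{(-1)^j}{\pi_j}.$$
Hence $|\rho_t|\to\infty$ provided that $\Sigma(\zeta)=\sum_{j\ge0}(-1)^j/\pi_j$ is nonzero.

The function $\Sigma$ is analytic on $\Omega$. To see this, fix $\zeta_0\in\Omega$ and $T$ with $s_T(\zeta_0)>\zeta_0/16$. For complex $\zeta$ near $\zeta_0$, the functions $s_0,\dots,s_T$ are holomorphic and nonzero, and $s_T$ lies in the half-plane $\operatorname{Re}s>\zeta_0/16$. There $|(n^2-8)e^{-s}|\le1$, so $\operatorname{Re}f(s)\ge\zeta_0/9-|\zeta-\zeta_0|/7$. The half-plane is therefore invariant, and the series converges uniformly near $\zeta_0$.

As $\zeta\to\infty$, we have $s_t\ge\zeta/n^2$ for all $t$, so $\Sigma\to1$. The zeros of $\Sigma$ are thus isolated. Choose $\zeta\in\Omega$ with $\zeta<n^2/e+6$ and $\Sigma(\zeta)\neq0$. Then choose $t$ with $s_t>\zeta/16$ and $|\rho_t|>1$. For small $\eta$, both (9) and $\zeta<Z/e+6$ hold. ∎

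### 3.2 Hardness

We use **randomized Gap-ETH** [14], [15] in the following form. There are constants $\delta,\kappa\in(0,1)$ such that no bounded-error randomized algorithm running in time $O(2^{\kappa q})$ distinguishes satisfiable 3-CNF formulas with $q$ clauses from those in which every assignment satisfies at most $(1-\delta)q$ clauses.

**Proposition 5.** Assume randomized Gap-ETH. Let $b(n)/\log^2n\to\infty$, and fix any $\epsilon>0$. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every instance with $\zeta\le b(n)$, a kernel $V\in\Delta$ with $F(V)\le\min_{\Delta_+}F+\epsilon\beta$.

The same therefore holds with $\min_\Delta F$. It holds even if $\mathbf D$ is a distance matrix of distinct reals and the $\mathbf P_c$ are symmetric $0/1$ matrices with zero diagonals and disjoint supports.

*Proof.* Given a formula with $q$ clauses, form Karp's graph [16]. Its $v\le3q$ vertices are the occurrences of literals. Two are adjacent when they lie in different clauses and are not contradictory. Its clique number $\omega$ is the largest number of simultaneously satisfiable clauses.

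Number the vertices $1,\dots,v$, and give the edge $\{x,y\}$ the color $x+y\bmod v$. Each color class is a matching. Let $\mathbf P_c$ be its adjacency matrix, padded with zeros to size $n=2^{\lceil\nu q\rceil}$. Here $\nu\in(0,1]$ is a constant chosen below, and $q$ is large.

Fix an integer $B\ge4$ with $B\delta\ge\epsilon+3$, and set
$$\beta=1,\qquad\alpha=Bq,\qquad\mathbf D_{x,y}=\alpha|x-y| .$$
Then $\zeta\le2\alpha v\le6Bq^2\le b(n)$ for large $q$.

All entries of $A$ are at most $2\alpha$. Since the color classes are matchings, $A$ never couples a diagonal pair with an off-diagonal pair. It couples $(x,x)$ and $(y,y)$, with weight $2\alpha$, exactly when $\{x,y\}$ is an edge.

If the formula is satisfiable, spread the mass uniformly over the diagonal pairs of a clique of size $q$. This kernel lies in $\Delta_+$ and has value
$$\Phi_0=\alpha(1-1/q)+\log q=\alpha-B+\log q .$$

Suppose instead that $\omega\le(1-\delta)q$. Let $K\in\Delta$ have mass $m$ on the pairs $(x,x)$ with $x\le v$, and mass $\bar m$ off the diagonal. The Motzkin–Straus theorem [17] states that the adjacency form of a graph has maximum $1-1/\omega$ on the simplex. Hence
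$$\tfrac12\langle K,AK\rangle-\langle K,\mathbf D\rangle\le\alpha m^2(1-1/\omega)+\alpha\bar m^2-\alpha\bar m\le\alpha m(1-1/\omega).$$
The entropy of $K$ is at most $\log2+m\log(3q)+2(1-m)\log n$. Since $\alpha/\omega\ge B+B\delta$, we obtain, for large $q$,
$$\Phi(K)\le\max\{\Phi_0-B\delta+\log6,\ \log2+2\log n\}\le\Phi_0-\epsilon-1 .$$

Evaluating $\Phi$ at the output of the supposed algorithm, to accuracy $1/3$, thus distinguishes the two cases. The whole procedure takes time $O(n^d)$, for a constant $d\ge1$ independent of $\nu$. The choice $\nu=\kappa/d$ contradicts Gap-ETH. ∎

## 4 DISCUSSION

**Beyond uniqueness.** Seeding is necessary in the range of Proposition 2. Take equidistant features and a single adjacency matrix, whose only nonzero entries are ones at $(1,2)$ and $(3,4)$. Suppose $Z\ge150$ and $4\log Z\le\zeta\le\sqrt Z/4$.

The kernel with mass $\frac12$ on each of $(1,1)$ and $(2,2)$ has $\Phi=\zeta/4+\log2$. Any kernel with entries at most $\tau$ has $\Phi\le\log Z+1/8$, which is smaller. The limit of the CDK iteration has entries at most $e/Z\le\tau$, so it does not solve (1).

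Every solution has $H\neq\emptyset$. By (5) and Lemma 3, $H$ lies in one of the four sets $\{(x,y),(x+1,y+1)\}$ with $x,y\in\{1,3\}$. The symmetry $1\leftrightarrow3$, $2\leftrightarrow4$ fixes none of these sets, so the solution is not unique.

**Runtime.** At most $k$ entries of a local minimizer exceed $\tau$. Trying all sets of that size would cost about $n^{2k}$, which is polynomial only for $\zeta=O(\log n)$. Lemma 3 lowers this cost to $n^2e^{O(k)}$, and the averaging in Lemma 4 keeps the grid of values coarse enough. Both are needed to reach $\log^2n$. The use of a second-order condition to constrain the spectrum of an interaction matrix on the simplex goes back to Kingman [18].

**Limitations.** Proposition 2 is randomized and approximate, and its constant $C$ is large. It is a complexity bound, and we report no experiments. The instances of Proposition 5 use $O(\log n)$ adjacency matrices and are not claimed to be planar contexts, for which a wider tractable range remains possible. When the output must be positive definite, a factor $\log\log n$ separates Propositions 3 and 5.

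## 5 CONCLUSION

The condition $\zeta e^\zeta<1$ of [1] guarantees two properties whose ranges turn out to be very different. The CDK iteration is guaranteed to converge up to $\zeta=Z/e$, and this is sharp within an additive constant. The energy can be globally minimized, within a fixed additive error and in randomized polynomial time, up to $\zeta$ of order $\log^2n$. For general adjacency matrices, this order is optimal under randomized Gap-ETH. It remains open whether planar geometry allows a larger range, and whether the factor $\log\log n$ can be removed for positive definite outputs.
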